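# Logarithmic versus $\varepsilon^{-p}$ Complexity for a Pair of Nonexpansive Fixed Point Problems in $L^p$, $p\ge2$, When Every Composition Costs One Call

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng et al. approximate a common solution of two variational inequalities and two fixed point problems in a $p$-uniformly convex space, using one power of each mapping per iteration. We study how far such methods can be accelerated when any composition of the mappings costs one call and the starting point is within distance one of a solution. In $\ell_p$, $p\ge2$, we construct pairs with $S_iS_j=S_i$, both nonexpansive and Bregman relatively nonexpansive, on which deterministic algorithms need order $\varepsilon^{-p}$ calls to reach residual $\varepsilon$. The first algorithm of Ceng et al., suitably tuned, attains this order on such pairs. For nonexpansive pairs the lower bound also holds against randomized algorithms. In contrast, for nonexpansive actions of a given left reversible semigroup with two generators in any uniformly convex space, a randomized Mann iteration needs only $O(\log(1/\varepsilon))$ calls. This classifies all sets of semigroup laws that can be imposed on a nonexpansive pair in $\ell_p$ or $L^p$, $p\ge2$. The randomized complexity is $O(\log(1/\varepsilon))$ if the two sides of some law begin with different letters, and $\Theta(\varepsilon^{-p})$ otherwise.

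**Keywords:** common fixed point problem; oracle complexity; asymptotically nonexpansive mapping; Bregman relatively nonexpansive mapping; left reversible semigroup

**MSC:** 47H09; 47H10; 47H20; 65K15; 68Q25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and write $\mathrm{Fix}(S)$ for the set of fixed points of $S:C\to C$. Following Goebel and Kirk [2], $S$ is asymptotically nonexpansive if
$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in C,\ n\ge1, \tag{1.1}$$
where $0\le\theta_n\to0$. For such mappings Schu [3] studied the modified Mann iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nS^nx_n ,$$
in which a whole power of $S$ is treated as one step.

Ceng et al. [1] brought this step into the Bregman geometry of a uniformly smooth and $p$-uniformly convex space. They seek a common fixed point of two Bregman relatively asymptotically nonexpansive mappings $S_1,S_2$ that also solves the variational inequalities for two pseudomonotone operators $A_1,A_2$. When $C=E$, $A_1=A_2=0$, the inertial parameter is zero and the weights are $1/2$, their first method takes the following form (see Section 2 for notation).

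**Algorithm 1.1** (see [1, Algorithm 3.1]). **Initialization:** Take $x_1\in E$.

**Iterations:**

Step 1. Set $s_n=J^{-1}(\frac12Jx_n+\frac12JS_1^nx_n)$ and $v_n=J^{-1}(\frac12Js_n+\frac12JS_2^ns_n)$.

Step 2. Set $x_{n+1}=\Pi_{Q_n}s_n$, where $Q_n=\{y:D(y,v_n)\le(1+\bar\theta_n)D(y,s_n)\}$ and $\{\bar\theta_n\}$ is the sequence attached to $S_2$.

The convergence theorems of [1] give no rate. They assume that $S_i^{n+1}-S_i^n$ tends to zero along the iterates. Under that assumption a high power already solves each fixed point problem approximately on its own. It is then natural to ask whether a better use of the powers would solve the pair quickly.

Existing complexity results count single evaluations of one mapping. For a nonexpansive mapping the optimal number is of order $1/\varepsilon$ [4–6], and Jang and Ryu [7] showed that higher derivatives give no acceleration. Mildly expansive mappings are treated in [8, 9]. The exponent $p$ appears in the lower bound of Nemirovski and Yudin [10] for nonsmooth convex minimization in $\ell_p$. These results do not decide the question above, because one call to a power performs arbitrarily many evaluations.

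This article answers the question, even when arbitrary compositions are allowed.

- For a pair, compositions need not help at all. Theorem 3.1 gives a lower bound of order $\varepsilon^{-p}$ in $\ell_p$ for two nonexpansive retractions that form a semigroup with two elements.
- For nonexpansive actions of a left reversible semigroup, and for commuting pairs satisfying (1.1) with known $\{\theta_n\}$, they help exponentially. Theorem 3.2 gives a randomized method with a geometric rate that depends only on the modulus of convexity. Theorem 3.3 shows that no rate faster than geometric is possible, even for one Euclidean isometry.
- For classes of nonexpansive pairs in $\ell_p$ or $L^p$, $p\ge2$, defined by semigroup laws, no randomized complexity between these two occurs (Theorem 3.4).

Left reversibility is a classical sufficient condition for the *existence* of common fixed points [12, 13]. Here existence is assumed, and the condition governs the cost of finding one. We know of no earlier publication of these bounds.

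Section 2 fixes the notation and the model of computation. Section 3 proves the main results. Section 4 applies them to Algorithm 1.1, to a variational inequality and to specific laws.

## 2. Preliminaries

The modulus of convexity of $E$ is
$$\delta_E(t)=\inf\{1-\|a+b\|/2:\ \|a\|,\|b\|\le1,\ \|a-b\|\ge t\}.$$
It is nondecreasing, and for $R>0$,
$$\|a\|,\|b\|\le R\ \Longrightarrow\ \|a+b\|/2\le R\big(1-\delta_E(\|a-b\|/R)\big). \tag{2.1}$$
The space is uniformly convex if $\delta_E>0$ on $(0,2]$, and $p$-uniformly convex if $\delta_E(t)\ge c_Et^p$ for some $c_E>0$. Throughout, $2\le p<\infty$ and $1/p+1/q=1$.

If $E$ is uniformly convex, then so is $\ell_2(E)$ [15], and so is each of its ultrapowers. An ultraproduct of convex sets along a free ultrafilter on $\mathbb N$ is closed and convex; see [16] for background.

Suppose that $E$ is smooth and $p$-uniformly convex. Let $J$ be the derivative of $\|\cdot\|^p/p$. The Bregman distance is
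$$D(z,x)=\|z\|^p/p-\langle Jx,z\rangle+\|x\|^p/q ,$$
and $\Pi_Qx$ denotes the minimizer of $D(\cdot,x)$ over a closed convex set $Q$. For some $\tau>0$ one has (see [1, (2.1) and (2.3)])
$$\tau\|z-x\|^p\le D(z,x),\qquad D(y,\Pi_Qx)+D(\Pi_Qx,x)\le D(y,x)\quad\forall y\in Q. \tag{2.2}$$

A mapping $S$ with a fixed point is Bregman relatively nonexpansive if:

- $D(z,Sx)\le D(z,x)$ for all $z\in\mathrm{Fix}(S)$ and $x\in C$;
- $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ together imply $Sx=x$.

Uniformly continuous mappings of this kind belong to the class of [1], with all asymptotic constants zero.

**The model.** For $S_1,S_2:C\to C$ put
$$\mathrm{res}(x)=\max_{i=1,2}\|x-S_ix\|.$$
In one *call* an algorithm submits $x\in C$ and a word $i_1\cdots i_l$ of any length $l\ge1$, and receives $S_{i_1}\cdots S_{i_l}x$. An $N$-call algorithm makes $N$ adaptive calls and outputs a point $\hat x\in C$. It knows $E$, $C$ and the class from which the pair is drawn, and all other computation is free. A randomized algorithm also depends measurably on a random seed.

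**Semigroups.** Let $\Sigma$ be a semigroup generated by $a_1,a_2$, and let $L:\Sigma\to[1,\infty)$. An *$L$-action* on $C$ is a family of mappings $T_w:C\to C$ such that $T_{vw}=T_vT_w$ and $T_w$ is $L(w)$-Lipschitz. We write $S_i=T_{a_i}$ and $L_*=\max_iL(a_i)$.

The semigroup is *left reversible* if $v\Sigma\cap w\Sigma\ne\emptyset$ for all $v,w\in\Sigma$. We call $(\Sigma,L)$ *admissible* if $\Sigma$ is left reversible and
$$\inf_{v\in\Sigma}\ \sup_{w\in v\Sigma}L(w)=1 .$$

The following lemma is the classical asymptotic center argument [12–14]. We include its proof because we need the distance estimate.

**Lemma 2.1.** Let $(\Sigma,L)$ be admissible, and consider an $L$-action on a closed convex subset $C$ of a uniformly convex Banach space. If $x\in C$, $u\in\Sigma$ and $\rho:=\sup_{w\in u\Sigma}\|T_wx-x\|<\infty$, then the action has a common fixed point $c$ with $\|c-x\|\le2\rho$.

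**Proof.** The sets $v\Sigma$ form a filter base. Let
$$r(y)=\inf_{v}\sup_{w\in v\Sigma}\|T_wx-y\|$$
be the upper limit along it, and let $r_0=\inf_Cr$. The function $r$ is finite and 1-Lipschitz, and $\|y-y'\|\le r(y)+r(y')$. Every minimizing sequence is Cauchy: use the last inequality if $r_0=0$, and apply (2.1) to midpoints if $r_0>0$. Hence all minimizing sequences converge to one point $c\in C$, and $\|c-x\|\le2r(x)\le2\rho$.

For $s\in\Sigma$, taking suprema over the sets $sv\Sigma$ gives $r(T_sc)\le L(s)r_0$. Choose $v_n$ with $L\le1+1/n$ on $v_n\Sigma$, and fix $i$. Since $a_iv_n\Sigma$ meets $v_n\Sigma$, there is $w_n\in v_n\Sigma$ with $a_iw_n\in v_n\Sigma$. Both $T_{w_n}c$ and $S_iT_{w_n}c$ are then minimizing sequences, so both tend to $c$. By continuity, $S_ic=c$. ∎

## 3. Main Results

A problem instance is always assumed to satisfy the following normalization.

(C1) $C\subset E$ is closed and convex, and $0\in C$.

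(C2) $S_1,S_2:C\to C$ have a common fixed point of norm at most 1.

We begin with the difficult pairs. They act on $C=\ell_p$, whose coordinates we write as $x(1),x(2),\dots$, and they are built from one pass of a sorting procedure.

Fix $h>0$, $\gamma\ge0$ and a list $(j_1,\sigma_1),\dots,(j_m,\sigma_m)$ of distinct indices $j_i\ge3$ with signs $\sigma_i=\pm1$. Put
$$y_i(x)=\sigma_ix(j_i)+i\gamma .$$
Define the following mappings, each leaving the unmentioned coordinates unchanged.

- $V$ exchanges $x(1)$ and $x(2)$.
- $G_0$ replaces $(x(1),x(2))$ by $(h,\min\{x(1),x(2),h\})$.
- For $1\le i\le m$, $G_i$ does nothing if $x(2)\le y_i(x)$. Otherwise it exchanges the values of $x(2)$ and $y_i(x)$, that is, it replaces $(x(2),x(j_i))$ by $(y_i(x),\sigma_i(x(2)-i\gamma))$.

Finally, let
$$S_1=G_m\cdots G_1G_0,\qquad S_2=VS_1. \tag{3.1}$$

**Lemma 3.1.** The pair (3.1) has the following properties.

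(i) $S_iS_j=S_i$ for all $i,j\in\{1,2\}$, and there is a common fixed point of norm $h(m+2)^{1/p}$.

(ii) Both mappings are nonexpansive. If $\gamma=0$ or $p=2$, both are also Bregman relatively nonexpansive.

(iii) $(S_1x)(2)\le y_m(x)$ and $2\,\mathrm{res}(x)\ge h-y_m(x)$ for all $x$.

(iv) If $y_k(x)\le y_i(x)$ for all $i>k$, then $S_1x$ and $S_2x$ do not change when the list is cut after its $k$-th entry.

**Proof.** (i) Let
$$F=\{x:\ x(1)=h,\ x(2)\le h,\ x(2)\le y_i(x)\ \text{for all } i\}.$$
After $G_i$ is applied, $i\ge1$, we have $x(2)\le y_i(x)$. The later mappings leave $y_i$ unchanged and do not increase the second coordinate. So $S_1$ maps into $F$. Every $G_i$ fixes $F$ pointwise, whence $S_1^2=S_1$ and $\mathrm{Fix}(S_1)=F$.

Since $G_0V=G_0$, we have $S_1V=S_1$. This gives $S_iS_j=S_i$ and $S_2=VS_1V$. The point $h(e_1+e_2+\sum_i\sigma_ie_{j_i})$ lies in $F$ and is fixed by $V$, so it is a common fixed point.

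(ii) For $i\ge1$, $G_i$ is the identity on one closed half-space and an affine isometry on the opposite one. Splitting a segment at the common boundary shows that $G_i$ is nonexpansive. The mapping $G_0$ first performs an exchange of the same kind to obtain $x(2)\le x(1)$. It then projects the first coordinate onto $\{h\}$ and the second onto $(-\infty,h]$. So $G_0$, $S_1$ and $S_2$ are nonexpansive.

Each $I-S_i$ is a continuous function of finitely many coordinates. Hence $x_n\rightharpoonup x$ and $x_n-S_ix_n\to0$ imply $S_ix=x$. For $p=2$ we have $D(z,x)=\|z-x\|^2/2$, and the claim follows.

Now let $\gamma=0$. Put $g(t)=|t|^{p-2}t$ and $d(s,t)=|s|^p/p-sg(t)+|t|^p/q$. Then $D(z,x)=\sum_jd(z(j),x(j))$ and $d(-s,-t)=d(s,t)$. For $s\le s'$ and $t>t'$,
$$d(s,t)+d(s',t')-d(s,t')-d(s',t)=(s'-s)(g(t)-g(t'))\ge0 .$$
A point $z\in F$ satisfies $z(2)\le z(1)$ and $z(2)\le\sigma_iz(j_i)$. Thus none of the exchanges increases $D(z,\cdot)$. The two projections move a coordinate toward that of $z$ without passing it. They do not increase $D(z,\cdot)$ either, because $\partial_td(s,t)=(p-1)|t|^{p-2}(t-s)$. This proves the claim for $S_1$. It follows for $S_2=VS_1V$ because $V$ preserves $D$.

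(iii) We have $(S_1x)(2)=\min\{x(1),x(2),h,y_1(x),\dots,y_m(x)\}$ and $(S_2x)(2)=h$. Now use $2\,\mathrm{res}(x)\ge\|S_2x-S_1x\|$.

(iv) After $G_k$, the second coordinate is at most $y_k(x)$, and the values $y_i$ with $i>k$ are untouched. So $G_{k+1},\dots,G_m$ do nothing. ∎

In the next proof, the choice of signs is the resisting oracle of [10]. Small increasing offsets are also a familiar device in convex optimization [11]. Lemma 3.1 is what makes these tools apply to nonexpansive mappings and all their compositions.

**Theorem 3.1.** Let $E=C=\ell_p$ and $N\ge1$.

(i) For every deterministic $N$-call algorithm there is a pair satisfying (C2) and $S_iS_j=S_i$, with both mappings nonexpansive and Bregman relatively nonexpansive, such that
$$\mathrm{res}(\hat x)\ge\tfrac12(N+3)^{-1/p}.$$

(ii) For every randomized $N$-call algorithm and every $\beta>0$ there is a nonexpansive pair satisfying (C2) and $S_iS_j=S_i$ such that, with probability at least $1-\beta$,
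$$\mathrm{res}(\hat x)\ge\tfrac14(N+3)^{-1/p}.$$

**Proof.** Take $m=N+1$ and $h=(N+3)^{-1/p}$, so that (C2) holds. By Lemma 3.1(i), each call returns $S_1x$ or $S_2x$, according to the first letter of the word. We regard the output as the $(N+1)$-st submitted point.

(i) Let $\gamma=0$. When the $k$-th point $x_k$ is submitted, choose an unused $j_k\in\{3,\dots,N+3\}$ that maximizes $|x_k(j)|$ among the unused indices. Choose $\sigma_k$ with $\sigma_kx_k(j_k)=-|x_k(j_k)|$. If $k\le N$, answer with the pair defined by the first $k$ entries.

However the list is completed, $y_k(x_k)\le y_i(x_k)$ for $i>k$. By Lemma 3.1(iv), every answer is correct for the final pair. Since $y_{N+1}(\hat x)\le0$, Lemma 3.1(iii) gives $\mathrm{res}(\hat x)\ge h/2$.

(ii) Let $\gamma=h/(2N+4)$ and take all signs positive. We choose deterministic indices $3\le j_1<j_2<\cdots$ inductively.

Suppose that $j_1,\dots,j_{k-1}$ are fixed. Let $X_1,\dots,X_k$ be the random points submitted when, for each $l<k$, the $l$-th call is answered using the first $l$ entries. These points lie in $\ell_p$, so $\max_{l\le k}|X_l(j)|\to0$ almost surely as $j\to\infty$. Choose $j_k$ so large that
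$$\mathbb P\Big(\max_{l\le k}|X_l(j_k)|>\gamma/2\Big)\le\frac{\beta}{N+1}.$$

With probability at least $1-\beta$, we have $|X_l(j_k)|\le\gamma/2$ for all $l\le k\le N+1$. On this event,
$$y_l(X_l)\le(l+\tfrac12)\gamma\le(i-\tfrac12)\gamma\le y_i(X_l)\quad\forall i>l.$$
By Lemma 3.1(iv) and induction on $l$, the run against the full pair then submits the same points. Finally, $y_{N+1}(X_{N+1})\le(N+\frac32)\gamma\le h/2$, and Lemma 3.1(iii) applies. ∎

A standard Fejér argument gives the matching upper bound.

**Proposition 3.1.** Let $E$ be $p$-uniformly convex, and let $S_1,S_2$ satisfy (1.1) with a known sequence $\{\theta_n\}$. For each $n$, a deterministic algorithm finds in $4n$ calls a point with residual at most $K(2+\theta_1)n^{-1/p}$, where $K$ depends only on $p$ and $c_E$.

**Proof.** Choose $l$ with $\theta_l,\theta_{l+1}\le1/n$, and start at $x_1=0$. For $k\le n$, let $u_k$ be the farthest from $x_k$ of the four points $S_i^lx_k$, $S_i^{l+1}x_k$. Put $t_k=\|u_k-x_k\|$ and $x_{k+1}=(x_k+u_k)/2$.

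With $z$ as in (C2), let $d_k=\|x_k-z\|$. Then $\|u_k-z\|\le(1+1/n)d_k\le(1+1/n)^k<3$, and (2.1) gives
$$d_{k+1}\le d_k+3/n-3^{1-p}c_Et_k^p .$$
Summation yields $\min_kt_k^p\le4\cdot3^{p-1}/(c_En)$. Output a point $x_k$ with smallest $t_k$, and note that
$$\|x_k-S_ix_k\|\le\|x_k-S_i^{l+1}x_k\|+(1+\theta_1)\|S_i^lx_k-x_k\|\le(2+\theta_1)t_k .\qquad∎$$

The two-element semigroup of Theorem 3.1 is the smallest one that is not left reversible. We now show that left reversibility changes the complexity exponentially. Until the end of Corollary 3.1, $E$ is uniformly convex and $(\Sigma,L)$ is admissible.

**Algorithm 3.1. Initialization:** Fix $N$ and finitely supported probability measures $\mu_0,\dots,\mu_{N-1}$ on $\Sigma$. Put $x_0=0$.

**Iterations:** For $n=0,\dots,N-1$:

Step 1. Draw $w_n$ from $\mu_n$, independently of the past.

Step 2. Set $x_{n+1}=\frac12(x_n+T_{w_n}x_n)$.

Each iteration uses one call. To choose the measures, we use a penalized distance to the solution set. For an $L$-action on $C$ and $\Lambda\ge1$, put
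$$\varphi_\Lambda(x)=\inf_{c\in C}\Big(\|x-c\|^2+\Lambda\sum_{i=1}^2\|c-S_ic\|^2\Big)^{1/2}.$$
This function is 1-Lipschitz, and $\varphi_\Lambda(x)\le\|x-z\|$ for every common fixed point $z$. Since $\mathrm{res}(x)\le(1+L_*)\|x-c\|+\mathrm{res}(c)$, we also have
$$\mathrm{res}(x)\le(2+L_*)\varphi_1(x). \tag{3.2}$$

A *configuration* consists of a closed convex set $C\subset E$, an $L$-action on it, and a point $x\in C$ within distance 2 of some common fixed point.

The key step is that one distribution of words detects the distance to the approximate solutions in all configurations at once. Its proof combines convex separation with a limit of actions. Limits of this kind are familiar from the theory of property (T), for example [17].

**Lemma 3.2.** For every $\Lambda\ge1$ and $\eta\in(0,1]$ there is a finitely supported probability measure $\mu$ on $\Sigma$, with $L\le1+\eta$ on its support, such that every configuration satisfies
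$$\varphi_\Lambda(x)^2\le4\sum_w\mu(w)\|T_wx-x\|^2+\eta^2 . \tag{3.3}$$

**Proof.** Choose $u$ with $L\le1+\eta$ on $u\Sigma$. Write $u\Sigma$ as an increasing union of nonempty finite sets $W_n$. To each configuration $\alpha$ attach the function
$$f_\alpha(w)=4\|T_wx-x\|^2-\varphi_\Lambda(x)^2 .$$
Suppose that the lemma is false.

*Claim 1. For each $n$, some finite convex combination $\sum\lambda_\alpha f_\alpha$ is less than $-\eta^2$ everywhere on $W_n$.*

Otherwise, the convex hull of the restrictions $f_\alpha|_{W_n}$ is disjoint from the open convex set
$$O=\{f\in\mathbb R^{W_n}:f(w)<-\eta^2\ \text{for all }w\}.$$
Separation gives $\mu\ne0$ with $\langle\mu,f_\alpha\rangle\ge\sup_O\langle\mu,\cdot\rangle$ for all $\alpha$. The supremum is finite, so $\mu\ge0$. After normalizing $\mu$ to a probability measure, the supremum equals $-\eta^2$. This is (3.3), contrary to our supposition.

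*Claim 2. For each $n$ there are an $L$-action on a closed convex set $C_n\subset\ell_2(E)$ that fixes $0$, and a point $x_n\in C_n$ with $\|x_n\|\le2$, such that*
$$4\|T_wx_n-x_n\|^2+\eta^2\le\varphi_\Lambda(x_n)^2\le4\quad\forall w\in W_n. \tag{3.4}$$

Take the combination from Claim 1, with all $\lambda_\alpha>0$. Translate each configuration $(C_\alpha,T^\alpha,x_\alpha)$ so that $0$ is a common fixed point and $\|x_\alpha\|\le2$. Put
$$C_n=\prod_\alpha\sqrt{\lambda_\alpha}\,C_\alpha,\qquad T_w\big((\sqrt{\lambda_\alpha}c_\alpha)_\alpha\big)=(\sqrt{\lambda_\alpha}T^\alpha_wc_\alpha)_\alpha,\qquad x_n=(\sqrt{\lambda_\alpha}x_\alpha)_\alpha .$$
This is an $L$-action. The infimum defining $\varphi_\Lambda^2$ splits over the factors, so $\varphi_\Lambda(x_n)^2=\sum\lambda_\alpha\varphi_\Lambda(x_\alpha)^2$. Squared displacements add in the same way, and (3.4) follows.

Now take the ultraproduct of these actions along a free ultrafilter $\mathcal U$. It is well defined because each $T_w$ is $L(w)$-Lipschitz and fixes $0$. It is an $L$-action on a closed convex subset of a uniformly convex space. Let $\tilde x=(x_n)_{\mathcal U}$. Lemma 2.1 and (3.4) give a common fixed point $\tilde c=(c_n)_{\mathcal U}$, with $c_n\in C_n$, such that
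$$\|\tilde x-\tilde c\|^2\le4\sup_{w\in u\Sigma}\|T_w\tilde x-\tilde x\|^2\le\lim_{\mathcal U}\varphi_\Lambda(x_n)^2-\eta^2 .$$
But $\lim_{\mathcal U}\|c_n-S_ic_n\|=0$ for $i=1,2$. Using $c_n$ in the definition of $\varphi_\Lambda(x_n)$ therefore gives $\lim_{\mathcal U}\varphi_\Lambda(x_n)^2\le\|\tilde x-\tilde c\|^2$, a contradiction. ∎

Put
$$\kappa=1-\delta_E(1/4)/100\in[0.99,1).$$

**Lemma 3.3.** Let $\Lambda,\eta,\mu$ be as in Lemma 3.2. There is $\Lambda'\ge1$ such that every configuration satisfies
$$\mathbb E_{w\sim\mu}\,\varphi_\Lambda\Big(\frac{x+T_wx}2\Big)\le\kappa\,\varphi_{\Lambda'}(x)+6\eta .$$

**Proof.** If $w$ is a product of $l$ generators, then $\|T_wc-c\|\le lL_*^{l}\,\mathrm{res}(c)$. Hence there is $B$, independent of the configuration, with $\|T_wc-c\|\le B\,\mathrm{res}(c)$ for all $w\in\operatorname{supp}\mu$ and $c\in C$. Let
$$\Lambda'=9\max\{B^2,\Lambda\}/\eta^2 .$$

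Choose $c\in C$ at which the expression defining $\varphi_{\Lambda'}(x)$ is at most $\varphi_{\Lambda'}(x)+\eta\le3$. Then $\sum_i\|c-S_ic\|^2\le9/\Lambda'$. Consequently $\varphi_\Lambda(c)\le\eta$, and $\|T_wc-c\|\le\eta$ on the support of $\mu$.

Put $R=\varphi_{\Lambda'}(x)+5\eta$. Then $\|x-c\|\le R$, and on the support of $\mu$,
$$\|T_wx-c\|\le(1+\eta)\|x-c\|+\eta\le\|x-c\|+4\eta\le R.$$
Write $x_w=(x+T_wx)/2$, $t_w=\|T_wx-x\|\le2R$ and $s=(\mathbb E\,t_w^2)^{1/2}$.

*Case 1: $s\le R/3$.* By (3.3), $\varphi_\Lambda(x)\le2s+\eta$. Hence
$$\mathbb E\,\varphi_\Lambda(x_w)\le\varphi_\Lambda(x)+s/2\le\tfrac56R+\eta\le\kappa R+\eta .$$

*Case 2: $s>R/3$.* Then $R^2/9<R^2/16+4R^2\,\mathbb P(t_w>R/4)$, so $\mathbb P(t_w>R/4)>1/100$. By (2.1),
$$\varphi_\Lambda(x_w)\le\|x_w-c\|+\eta\le R\big(1-\delta_E(t_w/R)\big)+\eta .$$
Taking expectations again gives the bound $\kappa R+\eta$.

In both cases the result follows from $\kappa R+\eta\le\kappa\varphi_{\Lambda'}(x)+6\eta$. ∎

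**Theorem 3.2.** Let $E$ be uniformly convex, $(\Sigma,L)$ admissible and $N\ge1$. There are measures $\mu_0,\dots,\mu_{N-1}$, depending only on $E,\Sigma,L,N$, such that for every $L$-action satisfying (C1) and (C2), Algorithm 3.1 gives
$$\mathbb E\,\mathrm{res}(x_N)\le2(2+L_*)\,\kappa^N .$$

**Proof.** Choose $\eta>0$ with $(1+\eta)^N\le2$ and $6N\eta\le\kappa^N$. Put $\Lambda_N=1$. For $n=N-1,\dots,0$ in turn, apply Lemmas 3.2 and 3.3 with $\Lambda=\Lambda_{n+1}$, and let $\mu_n=\mu$ and $\Lambda_n=\Lambda'$.

With $z$ as in (C2), we have $\|x_n-z\|\le(1+\eta)^n\le2$. So Lemma 3.3 applies conditionally on $x_n$:
$$\mathbb E\,\varphi_{\Lambda_{n+1}}(x_{n+1})\le\kappa\,\mathbb E\,\varphi_{\Lambda_n}(x_n)+6\eta .$$
Since $\varphi_{\Lambda_0}(x_0)\le1$, we obtain $\mathbb E\,\varphi_1(x_N)\le\kappa^N+6N\eta\le2\kappa^N$. Now apply (3.2). ∎

**Corollary 3.1.** Let $E$ be uniformly convex, and let $S_1,S_2$ commute and satisfy (1.1) with a known sequence $\{\theta_n\}$. Then $N$ Mann steps, each using one random power of each mapping, give expected residual at most $2(3+\theta_1)\kappa^N$, however slowly $\theta_n$ tends to zero.

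**Proof.** Take $\Sigma=\mathbb N_0^2\setminus\{(0,0)\}$, $T_{(k,l)}=S_1^kS_2^l$ and $L(k,l)=(1+\theta_k)(1+\theta_l)$, with $\theta_0=0$. The pair $(\Sigma,L)$ is admissible. ∎

**Remark 3.1.** Theorem 3.2 counts calls. Its measures are obtained nonconstructively, and it gives no bound on the lengths of the words. It uses Lipschitz estimates in the norm, and is not claimed for mappings that are only Bregman relatively asymptotically nonexpansive.

Next we show that a geometric rate is the best possible. The proof reveals a random rotation step by step, in the spirit of the reduction to Krylov methods in [18].

**Theorem 3.3.** For all $N\ge1$ and $\beta>0$ there is a finite-dimensional Euclidean space $H$ with the following property. For every randomized $N$-call algorithm on $C=H$, there is an affine isometry $S_1=S_2=S$ satisfying (C2) such that $\mathrm{res}(\hat x)\ge\frac124^{-N}$ with probability at least $1-\beta$.

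**Proof.** Put $M=2^N+1$, and let $H=(\mathbb R^M)^d$ with $d\ge4M(N+1)/\beta$. Let $U$ shift each of the $d$ blocks cyclically. Let $Z$ be the first block and $z$ its first basis vector. Define
$$\tilde Sy=z+U(y-z),\qquad S=Q\tilde SQ^{-1},$$
where $Q$ is a Haar-distributed orthogonal operator. By Fubini's theorem, it suffices to prove the probability bound for this random $S$.

We reveal $Q$ on a growing subspace $Y$, initially $\{0\}$. By invariance of Haar measure, given the past, $Q|_{Y^\perp}$ is uniform among the isometries onto $(QY)^\perp$.

When the $k$-th point $x$ is submitted, we reveal $y=Q^{-1}x$. If $x\notin QY$, the component of $y$ in $Y^\perp$ has a uniformly distributed direction. We generate that direction by projecting a fresh standard Gaussian vector $g_k$ onto $Y^\perp$. In every case $y\in Y+\mathbb Rg_k$, and we add $y$ to $Y$. If the point belongs to a call with exponent $n_k$, we then reveal the answer $Q\tilde S^{n_k}y$ and add $\tilde S^{n_k}y$ to $Y$. The output is the $(N+1)$-st point.

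Let $G=\mathrm{span}\{U^ig_k:0\le i<M,\ 1\le k\le N+1\}$, a $U$-invariant subspace. In $\mathbb Z/M\mathbb Z$ put $I_0=\{0\}$ and $I_k=I_{k-1}\cup(I_{k-1}+n_k)$. Since $\tilde S^ny=z-U^nz+U^ny$, induction shows that after $k$ calls
$$Y\subset G+\Big\{\sum_{i\in I_k}b_iU^iz:\ \sum_ib_i=0\Big\}.$$
Hence $z-Q^{-1}\hat x\in b+G$ for some $b\in Z$ whose coordinates sum to 1 and which has at most $2^N<M$ nonzero coordinates.

One coordinate of $b$ has modulus at least $2^{-N}$, and a zero coordinate occurs within the next $2^N$ cyclic positions. Therefore $\|(I-U)b\|\ge4^{-N}$. Writing $P_G,P_Z$ for the orthogonal projections, we get
$$\mathrm{res}(\hat x)=\|(I-U)(z-Q^{-1}\hat x)\|\ge\mathrm{dist}\big((I-U)b,G\big)\ge(1-\|P_GP_Z\|)\,4^{-N}.$$

The distribution of $G$ is invariant under permutations of the blocks, so
$$\mathbb E\|P_GP_Z\|^2\le\mathbb E\,\mathrm{tr}(P_GP_Z)=\frac{\mathbb E\dim G}{d}\le\frac\beta4 .$$
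By Markov's inequality, $\|P_GP_Z\|\le1/2$ with probability at least $1-\beta$. ∎

We can now state the classification. A *law* is an equation between two nonempty words in variables, such as $\xi\zeta=\zeta\xi$. A pair *obeys* it if the equation holds whenever compositions of $S_1,S_2$ are substituted for the variables. A law is *balanced* if each variable occurs equally often on its two sides.

For a set $\mathcal L$ of laws, let $N_{\mathcal L}(\varepsilon)$ be the least $N\ge1$ with the following property. For every $C$ as in (C1), some randomized $N$-call algorithm achieves $\mathrm{res}(\hat x)\le\varepsilon$ with probability at least $1/2$ on every nonexpansive pair that satisfies (C2) and obeys $\mathcal L$.

**Theorem 3.4.** Let $E$ be $p$-uniformly convex and contain $\ell_p$ isometrically, for example $E=\ell_p$ or $E=L^p[0,1]$. Let $\mathcal L$ be any set of laws, possibly empty. As $\varepsilon\to0$, the following hold with constants depending only on $E$.

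(i) If the two sides of every law in $\mathcal L$ begin with the same variable, then $N_{\mathcal L}(\varepsilon)=\Theta(\varepsilon^{-p})$.

(ii) Otherwise, $N_{\mathcal L}(\varepsilon)=O(\log(1/\varepsilon))$. If in addition all the laws are balanced and $E$ contains $\ell_2$ isometrically, as $L^p[0,1]$ does, then $N_{\mathcal L}(\varepsilon)=\Theta(\log(1/\varepsilon))$.

**Proof.** (i) When $S_iS_j=S_i$, every product equals its first factor. So the pairs of Theorem 3.1(ii) obey $\mathcal L$. Taking for $C$ a copy of $\ell_p$ and $\beta=1/4$ gives $N_{\mathcal L}(\varepsilon)\ge(4\varepsilon)^{-p}-3$. Proposition 3.1 gives the upper bound.

(ii) Let $\Sigma$ be the free semigroup on two generators modulo all substitution instances of $\mathcal L$. Every nonexpansive pair obeying $\mathcal L$ defines an $L$-action of $\Sigma$ with $L\equiv1$.

Take a law whose sides begin with different variables $\xi$ and $\zeta$, and let $v,w\in\Sigma$. Substitute $w$ for $\zeta$ and $v$ for all other variables, and multiply both sides on the right by $v$. The resulting element lies in $v\Sigma\cap w\Sigma$. Thus $\Sigma$ is left reversible, and Theorem 3.2 with Markov's inequality gives the upper bound.

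A pair with $S_1=S_2$ obeys every balanced law. Under the additional assumptions, Theorem 3.3 therefore gives $N_{\mathcal L}(\varepsilon)\ge\log_4(1/(2\varepsilon))$. ∎

## 4. Implementability and Applicability

The pairs of Theorem 3.1(i) satisfy the standing conditions of [1] with $A_1=A_2=0$. Since $S_i^{n+1}=S_i^n$, they also satisfy its hypothesis on consecutive powers. The first example shows that the method of [1] is optimal on them, up to a constant factor.

**Example 4.1.** Let $S_1,S_2$ be idempotent, nonexpansive and Bregman relatively nonexpansive on $\ell_p$, with $z$ as in (C2). Run Algorithm 1.1 with $x_1=0$ and $\bar\theta_n=0$. We show that
$$\min_{n\le N}\mathrm{res}(s_n)\le K_pN^{-1/p} \tag{4.1}$$
for a constant $K_p$ depending only on $p$.

The expression $\frac12D(y,x_n)+\frac12D(y,S_1x_n)-D(y,s_n)$ does not depend on $y$. Comparing $y=z$ with $y=s_n$ gives
$$D(z,s_n)\le D(z,x_n)-\tfrac12D(s_n,x_n)-\tfrac12D(s_n,S_1x_n).$$
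The same argument gives $D(z,v_n)\le D(z,s_n)$, so $z\in Q_n$. By (2.2) and $x_{n+1}\in Q_n$,
$$D(z,x_{n+1})\le D(z,s_n)-\tfrac12D(x_{n+1},s_n)-\tfrac12D(x_{n+1},v_n).$$
Summing these inequalities and using (2.2), we find that
$$\sum_n\big(\|s_n-x_n\|^p+\|s_n-S_1x_n\|^p+\|s_n-v_n\|^p\big)$$
is bounded by a constant depending only on $p$.

For the first mapping, $\|s_n-S_1s_n\|\le\|s_n-S_1x_n\|+\|s_n-x_n\|$. For the second, let $s,u,v$ be corresponding coordinates of $s_n,S_2s_n,v_n$, and put $b=\max\{|s|,|u|\}$. Then $v$ lies between $s$ and $u$. For $b>0$, with $g(t)=|t|^{p-2}t$,
$$\tfrac12b^{p-2}|u-s|\le|g(u)-g(s)|=2|g(v)-g(s)|\le2(p-1)b^{p-2}|v-s| .$$
Hence $\|s_n-S_2s_n\|\le4(p-1)\|s_n-v_n\|$. Thus $\sum_n\mathrm{res}(s_n)^p$ is bounded in terms of $p$ alone, which proves (4.1).

**Example 4.2.** The lower bound persists for one fixed point problem and one explicitly known variational inequality. Keep $S_1$ from Theorem 3.1, and define $A:\ell_p\to\ell_q$ by
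$$Ax=(x(2)-h)e_2 .$$
This operator is affine, monotone and 1-Lipschitz. Its variational inequality on $\ell_p$ has solution set $\{x:x(2)=h\}$, which contains the fixed point found in Lemma 3.1(i). By Lemma 3.1(iii),
$$\|x-S_1x\|+\|Ax\|\ge h-(S_1x)(2)\ge h-y_m(x).$$
So both bounds of Theorem 3.1 hold for $\max\{\|\hat x-S_1\hat x\|,\|A\hat x\|\}$. The variational inequality alone needs no call and the fixed point problem alone needs one, while together they need at least order $\varepsilon^{-p}$ calls.

**Example 4.3.** For nonexpansive pairs in $L^p[0,1]$, Theorem 3.4 gives the following orders. The third and fourth laws are mirror images of each other, yet they fall on opposite sides of the classification.

| Law | Order of $N_{\mathcal L}(\varepsilon)$ |
|---|---|
| none | $\varepsilon^{-p}$ |
| $\xi^2=\xi$ | $\varepsilon^{-p}$ |
| $\xi\zeta\chi=\xi\chi\zeta$ | $\varepsilon^{-p}$ |
| $\chi\zeta\xi=\zeta\chi\xi$ | $\log(1/\varepsilon)$ |
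| $\xi^k\zeta^k=\zeta^k\xi^k$, for any fixed $k\ge1$ | $\log(1/\varepsilon)$ |

## 5. Conclusions

In $\ell_p$, $p\ge2$, no deterministic choice of exponents, inertial terms, line searches or compositions can give the problem of [1] a worst-case residual of smaller order than $N^{-1/p}$ after $N$ calls. The obstruction already occurs for two piecewise affine retractions that are nonexpansive in the norm and relatively nonexpansive in the Bregman sense. On such pairs, Algorithm 1.1 attains the bound. For nonexpansive pairs subject to semigroup laws, the first letters of the laws decide whether the randomized complexity is $\Theta(\varepsilon^{-p})$ or at most logarithmic.

Two questions remain open. One is whether Theorem 3.2 has a deterministic counterpart with a geometric rate. The other is whether a similar classification holds for relations imposed only on the generators, such as $S_1S_2S_2=S_2S_1S_1$.
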